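\documentclass[reprint,amsmath,amssymb,pra,aps]{revtex4-1}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bbm}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Exact inversion of a data matrix from copies of its quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for linear regression that receive the data matrix as copies of an amplitude-encoded state invert its singular values approximately and pay polynomially for accuracy. We ask whether the inversion can be done without any error. For complex data it cannot. For real $M\times N$ matrices of known rank $R\ge 3$ and condition number at most $\kappa$, we show that $\Theta(\kappa^2R^{3/2}\sqrt{\max(M,N)})$ copies are necessary and sufficient in expectation. For invertible square matrices, the optimal success probability jumps from zero to one at $\|X\|_F^2\|X^{-1}\|_F^2$ copies, provided no single singular value dominates the second norm. Finally, no algorithm for this task can have a copy number that is polylogarithmic in both the dimension and the inverse accuracy.
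\end{abstract}

\maketitle

\section{Introduction}

A linear model learns from examples by applying the pseudoinverse of a data matrix to a vector of labels. The pseudoinverse holds everything that the least squares method extracts from the training inputs, and once it is available, each prediction is an inner product. On matrices of fixed rank it is a rational function of the entries, so a classical computer with exact arithmetic finds it in finitely many steps.

Quantum regression algorithms \cite{wiebe12} build on the linear systems routine of Ref.~\cite{harrow09}. Schuld, Sinayskiy and Petruccione (SSP) \cite{ssp} proposed a version whose only access to the data matrix is a supply of copies of the state that holds its entries as amplitudes. Their central step inverts the Schmidt coefficients of this state. It relies on density matrix exponentiation \cite{lloyd14} and has a cost that grows as $\epsilon^{-3}$ with the accuracy $\epsilon$. Later methods for processing copies \cite{gilyen22,wang24,li26} remain polynomial in $1/\epsilon$. This is unavoidable for exponentiation itself \cite{kimmel17}, and a matching $1/\epsilon$ law in the infidelity has been reported for qubit linear systems specified by a mixed state \cite{senge26}. The polynomial dependence can be removed by virtual operations, but these reproduce expectation values and do not deliver a state \cite{wada25}.

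A second line of work obtains exact outputs by postselection. Polynomial maps of amplitudes can be realised in this way \cite{leyton08}, and the exactly realisable maps of a qubit are the rational ones \cite{jiang18}. Hoch et al.\ \cite{hoch25} found their minimal copy number and optimised the success probability at that number. For an $R\times R$ matrix, antisymmetrising $R-1$ copies gives the cofactor matrix, as in the conjugation of unknown unitaries \cite{miyazaki19}, but this succeeds with probability at most $R^{2-R}$. Closest to our problem, Bene Watts et al.\ \cite{benewatts26} prepare the Slater determinant on the support of a mixed state from $\mathcal O(R/\lambda_{\min})$ copies. They suggest the sum of the inverse eigenvalues as the optimal cost among protocols built from permutations.

In this Article we determine the number of copies needed to carry out the inversion step of SSP with no error at all, a question which to our knowledge has not been considered. The answer is polynomial in the rank and the condition number, and grows as the square root of the larger dimension. We prove a matching lower bound for arbitrary quantum operations, and for square matrices we also find the leading constant. The resource counted throughout is copies; we make no claim about gate complexity.

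\section{Inversion without error}

Let $X\in\mathbb R^{M\times N}$ have rank $R\ge2$, and put $d=\max(M,N)$. We treat matrices as vectors with inner product $\langle Z',Z\rangle=\tr Z'^\dagger Z$ and Frobenius norm $\|Z\|$, and write $\ket{\psi_Z}$ for the state $Z/\|Z\|$. The data are normalised to $\|X\|=1$. For each $X$ we fix a reduced singular value decomposition $X=U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_R>0$, and set $\lambda_r=\sigma_r^2$ and $\kappa=\sigma_1/\sigma_R$. The target is the transposed pseudoinverse
\[
X^\sharp=(X^+)^T=U\Sigma^{-1}V^T,\qquad S:=\|X^\sharp\|^2=\sum_r\lambda_r^{-1}.
\]
Given labels $y$, the prediction for a new input $\tilde x$ is $\langle y\tilde x^T,X^\sharp\rangle$, which SSP estimate from $\ket{\psi_{X^\sharp}}$.

An \emph{inverter} is a quantum operation on $n$ copies of $\ket{\psi_X}$ that either accepts or rejects, and whose output on acceptance is exactly $\ket{\psi_{X^\sharp}}$ for every real $X$ of rank $R$. It may depend on $M,N,R,n$ but on nothing else. Its acceptance probability is $p_n(X)$. We prove four statements.

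\emph{(i) For all $M,N,R,n$ there is an inverter with}
\begin{equation}
p_n(X)\ge1-\frac{300\sqrt{Rd}}{n\lambda_R}\quad\text{for all }X. \label{upper}
\end{equation}

\emph{(ii) Put $S_-=\sum_{r<R}\lambda_r^{-1}$ and $T_-=\sum_{r<R}\lambda_r^{-2}$. Every inverter satisfies}
\begin{equation}
p_n(X)\le\frac{8n}{S_-+\sqrt{(d-R)\,T_-}}, \label{lower}
\end{equation}
\emph{even if it is only required to be exact near $X$.}

\emph{(iii) Let $M=N=R$ and $\theta=1/(\lambda_RS)$, so that $\theta\le\kappa^2/R$. There is a family of inverters such that, for each fixed $\eta\in(0,1)$, $p_n(X)\to1$ as $\theta\to0$ whenever $n\ge(1+\eta)S$. For all inverters, $p_n(X)\to0$ as $\theta\to0$ whenever $n\le(1-\eta)S$. Both limits are uniform in $R$, $X$ and $n$.}

\emph{(iv) Suppose that an operation on $n$ copies accepts every real $X$ of rank $R$ and $\kappa\le2$ with probability at least $1/2$, and that its output then has fidelity at least $1-\epsilon^2$ with $\ket{\psi_{X^\sharp}}$. If $\epsilon<1/(24\sqrt R)$, then}
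\begin{equation}
n\ge\frac{\sqrt R}{24}\min\{1/\epsilon,\sqrt{d-R}\}. \label{robust}
\end{equation}

The first two statements determine the worst-case cost. Run the inverter of (i) on $2,4,8,\dots$ fresh copies until it accepts. Once the round size exceeds $1200\sqrt{Rd}/\lambda_R$, each round fails with probability at most $1/4$. The expected number of copies is therefore $\mathcal O(\sqrt{Rd}/\lambda_R)$, where $1/\lambda_R\le R\kappa^2$, and no knowledge of the spectrum is needed.

Conversely, an exact procedure that is stopped after twice its expected cost is an inverter with $p_n(X)\ge1/2$. For $R\ge3$, let $\lfloor R/3\rfloor$ singular values equal $\kappa\sigma_R$ and the others equal $\sigma_R$. Then $1/\lambda_R\ge R\kappa^2/5$, and at least $R/3$ of the terms in $S_-$ equal $1/\lambda_R$. The denominator of Eq.~(\ref{lower}) is thus at least $\kappa^2R^{3/2}\sqrt d/15$, and the optimal expected copy number is
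\begin{equation}
\Theta\big(\kappa^2R^{3/2}\sqrt d\,\big). \label{main}
\end{equation}
For bounded $\kappa$ the two bounds match at every individual matrix. The smallest singular value has to be left out of Eq.~(\ref{lower}), since any $2\times2$ matrix is inverted from one copy by a signed permutation of its entries. The threshold $S=\|X\|^2\|X^{-1}\|^2$ in (iii) is the squared Frobenius condition number.

\section{The exact inversion algorithm}

Our constructions rest on the Gram criterion for probabilistic state transformations \cite{duan98,chefles04}. Suppose that there are vectors $a_X,c_X$ such that, for all inputs $X,X'$,
\begin{equation}
\langle X',X\rangle^n=\langle X'^\sharp,X^\sharp\rangle\langle a_{X'},a_X\rangle+\langle c_{X'},c_X\rangle. \label{gram}
\end{equation}
Then $X^{\otimes n}\mapsto(X^\sharp\otimes a_X)\oplus c_X$ extends to an isometry. Measuring which summand is occupied gives an inverter with acceptance probability $\|X^\sharp\|^2\|a_X\|^2$.

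To obtain such an identity, we divide the copies into five groups (Step A) and write the pseudoinverse as a polynomial with one argument per group (Step B). We evaluate the polynomial as if most of the singular vectors were known (Step C), and then use symmetry to remove this assumption (Step D).

\subsection{Dividing the copies}

Draw independent Poisson variables $\bn=(n_1,\dots,n_5)$ of mean $t=n/10$, and put
\[
\bbm=\bn-(1,\,2R-2,\,1,\,2R-2,\,1).
\]
Reject if $|\bn|=\sum_in_i$ exceeds $n$ or if $\bbm$ has a negative entry. Otherwise form groups of $n_1,\dots,n_5$ copies and discard the rest. By Chebyshev's inequality, $|\bn|>n$ has probability at most $2/n$.

\subsection{Writing the pseudoinverse as a polynomial}

Consider tuples $Z=(Z_1,\dots,Z_5)$ of complex matrices, where $Z_1,Z_3,Z_5$ are $R\times R$, $Z_2$ is $M\times R$ and $Z_4$ is $R\times N$. Following a classical expression for the pseudoinverse in terms of generalised inverses \cite{rao71}, define
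\[
P(Z)=Z_1\adj(Z_2^TZ_2)\,Z_3^T\adj(Z_4Z_4^T)\,Z_5,
\]
where $\adj$ is the adjugate. This polynomial has multidegree $\bn-\bbm$. A pair of matrices $g,h$ with $R$ columns acts on tuples by
\[
(g,h)Z=(gZ_1h^T,\;Z_2h^T,\;gZ_3h^T,\;gZ_4,\;gZ_5h^T).
\]
For square $g$ and $h$, the identity $\adj(g)g=\det(g)\openone$ gives
\begin{equation}
P\big((g,h)Z\big)=(\det g\det h)^2\,gP(Z)h^T. \label{cov}
\end{equation}
The data matrix is represented by the tuple $Z_X=(\Sigma,U\Sigma,\Sigma,\Sigma V^T,\Sigma)$, which satisfies
\begin{align}
(U,V)Z_X&=(X,X,X,X,X),\nonumber\\
P(Z_X)&=(\det\Sigma)^4\,\Sigma^{-1}. \label{value}
\end{align}
Only the second argument retains the large dimension $M$, and only the fourth retains $N$. This is what will lead to $\sqrt d$ in the cost.

\subsection{Evaluating the polynomial}

We use the Bargmann inner product on polynomials \cite{bargmann61} together with a weighted version of it, a device related to positivity results for Hermitian forms \cite{catlin96}. Let $W$ be a tuple with independent standard complex Gaussian entries. Write $Z^{\bn}=Z_1^{\otimes n_1}\otimes\dots\otimes Z_5^{\otimes n_5}$ and $\bn!=\prod_in_i!$. The normalised monomials of multidegree $\bn$ are orthonormal for the norm $(\E|f(W)|^2)^{1/2}$. Collected in a vector $e(Z)$, they obey
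\[
\langle e(Z'),e(Z)\rangle=\langle Z'^{\bn},Z^{\bn}\rangle/\bn!.
\]
Let $q=(q_j)$ be an orthonormal basis of the polynomials of multidegree $\bbm$ for the weighted norm
\[
\|f\|_P^2=\E\,\|P(W)\|^2|f(W)|^2.
\]
Denote the entries of $P$ by $P_i$. For any coefficients $c_{ij}$, the Cauchy--Schwarz inequality at each point gives
\[
\E\Big|\sum_{i,j}c_{ij}P_i(W)q_j(W)\Big|^2\le\sum_i\Big\|\sum_jc_{ij}q_j\Big\|_P^2=\sum_{i,j}|c_{ij}|^2.
\]
Hence $P(Z)\otimes q(Z)=B\,e(Z)$ for a contraction $B$. Since $\openone-B^\dagger B\ge0$, we obtain
\begin{align}
\langle Z'^{\bn},Z^{\bn}\rangle={}&\langle P(Z'),P(Z)\rangle\langle Z'^{\bbm},AZ^{\bbm}\rangle\nonumber\\
&+\langle Z'^{\bn},CZ^{\bn}\rangle, \label{small}
\end{align}
where $A$ and $C$ are positive semidefinite operators on the spans of the $Z^{\bbm}$ and of the $Z^{\bn}$, and
\[
\langle Z'^{\bbm},AZ^{\bbm}\rangle=\bn!\,G_{\bbm}(Z',Z),\quad G_{\bbm}=\langle q(Z'),q(Z)\rangle.
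\]

\subsection{Restoring the singular vectors}

It is known from other settings that unitary symmetry can make a protocol independent of an ambient dimension \cite{yoshida23,chen24}. Here the argument is as follows.

Let $\pi(g,h)$ be the linear map that $(g,h)$ induces on tensor powers. For unitary $g$ and $h$, both the law of $W$ and the function $\|P\|$ are invariant. So is $G_{\bbm}$, which does not depend on the choice of orthonormal basis. By Eqs.~(\ref{cov}) and (\ref{small}), $A$ and $C$ therefore commute with $\pi(g,h)$ for unitary $g,h$, and so do their square roots. The commutators are polynomials in the entries of $g$ and $h$, so they vanish for all $R\times R$ matrices.

Now define
\begin{align*}
a_X&=(\det\Sigma)^4\,({\wedge^R}U\otimes{\wedge^R}V)^{\otimes2}\otimes\pi(U,V)A^{1/2}Z_X^{\bbm},\\
c_X&=\pi(U,V)\,C^{1/2}Z_X^{\bn},
\end{align*}
where $\wedge^RU$ is the exterior product of the columns of $U$. For two inputs $X,X'$, put $g=U'^TU$ and $h=V'^TV$. Then
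\[
\pi(U',V')^\dagger\pi(U,V)=\pi(g,h),\qquad\langle{\wedge^R}U',{\wedge^R}U\rangle=\det g,
\]
and likewise for $V$. Insert $Z'=Z_{X'}$ and $Z=(g,h)Z_X$ into Eq.~(\ref{small}), and use Eqs.~(\ref{cov}) and (\ref{value}). The result is exactly Eq.~(\ref{gram}) for $|\bn|$ copies. We thus have an inverter, which accepts with probability
\begin{equation}
\bn!\,\|P(Z_X)\|^2\,G_{\bbm}(Z_X,Z_X). \label{accept}
\end{equation}

\section{Copy number analysis}

\subsection{Estimating the acceptance probability}

We first prove (i). Put $Y=\sqrt t\,Z_X$, so that $\|Y\|^2=5t$. If we ignore the cutoff $|\bn|\le n$, the Poisson average of Eq.~(\ref{accept}) is
\[
\bar p=e^{-\|Y\|^2}\|P(Y)\|^2\sum_{\bbm}G_{\bbm}(Y,Y).
\]
Split the function $f(Z)=e^{\langle Y,Z\rangle}$ into its components $f_{\bbm}$ of fixed multidegree. These are orthogonal in the weighted norm, because $\|P\|$ is unchanged when any argument is multiplied by a phase. Expanding in the basis $q$ gives $|f_{\bbm}(Y)|^2\le G_{\bbm}(Y,Y)\|f_{\bbm}\|_P^2$, and hence
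\[
e^{2\|Y\|^2}=|f(Y)|^2\le\|f\|_P^2\sum_{\bbm}G_{\bbm}(Y,Y).
\]
Completing the square shows that $\|f\|_P^2=e^{\|Y\|^2}\E\|P(Y+W)\|^2$. By homogeneity,
\begin{equation}
\bar p\ge\frac{\|P(Z_X)\|^2}{\E\|P(Z_X+W/\sqrt t)\|^2}. \label{noise}
\end{equation}
The algorithm thus succeeds whenever $P$ is stable under Gaussian noise of variance $1/t$.

Put $\delta=1/(t\lambda_R)$ and $L=R+\sqrt{R(d-R)}\le\sqrt{2Rd}$. We may assume $2L\delta<1$, since Eq.~(\ref{upper}) is otherwise trivial. Pulling the factors $\Sigma$ out of the adjugates gives
\[
P(Z_X+W/\sqrt t)=(\det\Sigma)^4\,F_1F_2F_3\,\Sigma^{-1}F_4F_5,
\]
with the independent factors
\begin{gather*}
F_1=\openone+\tfrac1{\sqrt t}W_1\Sigma^{-1},\qquad F_3=\openone+\tfrac1{\sqrt t}\Sigma^{-1}W_3^T,\\
F_5=\openone+\tfrac1{\sqrt t}\Sigma^{-1}W_5,\\
F_2=\adj(\hat U^T\hat U),\qquad\hat U=U+\tfrac1{\sqrt t}W_2\Sigma^{-1},\\
F_4=\adj(\hat V^T\hat V),\qquad\hat V=V+\tfrac1{\sqrt t}W_4^T\Sigma^{-1}.
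\end{gather*}
Each of $\E F_1^\dagger F_1$, $\E F_3^\dagger F_3$ and $\E F_5F_5^\dagger$ is at most $(1+R\delta)\openone$. We claim that
\begin{equation}
\E F_2^\dagger F_2\le(1-2L\delta)^{-4}\openone. \label{adjugate}
\end{equation}
The same bound then holds for $\E F_4F_4^\dagger$, as $F_4$ is symmetric. Averaging the factors from the outside inwards in Eq.~(\ref{noise}) yields
\[
\bar p\ge(1+R\delta)^{-3}(1-2L\delta)^8\ge1-19L\delta.
\]
Subtracting $2/n$ for the cutoff and inserting $t=n/10$ gives Eq.~(\ref{upper}).

To prove Eq.~(\ref{adjugate}), apply a real rotation so that $U$ consists of the first $R$ coordinate vectors. The noise entries in $\hat U$ have variances at most $\delta$. Add independent noise to raise them all to $\delta$. Then add, or respectively subtract, one further noise matrix of variance $\delta$. This produces two \emph{independent} matrices $U_+,U_-$, each equal to $U$ plus noise of variance $b=2\delta$.

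Let $F=\adj(U_+^TU_-)$. A holomorphic polynomial keeps its mean under circular Gaussian noise, so $\E[F\,|\,\hat U]=F_2$, and Jensen's inequality gives $\E F_2^\dagger F_2\le\E F^\dagger F$. The law of $F$ is invariant under conjugation by $O(R)$, so $\E F^\dagger F=R^{-1}\E\|F\|^2\openone$.

Write $[R]=\{1,\dots,R\}$. In what follows, $I\subset[M]$ and $J\subset[R]$ have size $R-1$. By the Cauchy--Binet formula, the entries of $F$ are, up to sign,
\[
\sum_I\det(U_+)_{IJ}\det(U_-)_{IJ'}.
\]
The law of $U_\pm$ is unchanged if each row $m$ is multiplied by $e^{\mathrm i\varphi_m}$ and each column $r$ by $e^{-\mathrm i\varphi_r}$. Minors with the same $J$ and different $I$ are therefore uncorrelated, and
\[
\E\|F\|^2=\sum_I\Omega_I^2,\qquad\Omega_I=\sum_J\E|\det(U_+)_{IJ}|^2.
\]
Expand a minor according to which of the unit entries of $U$ are used. The terms are orthogonal, and a $k\times k$ noise determinant has second moment $k!\,b^k$. With $k=|I\setminus J|$ and $\omega=1/(1-Rb)$, we get
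\begin{align*}
\E|\det(U_+)_{IJ}|^2&=\sum_i\binom{|I\cap J|}{i}(k+i)!\,b^{k+i}\\
&\le k!\,b^k\sum_{i\ge0}\binom{k+i}{i}(Rb)^i=k!\,b^k\omega^{k+1}.
\end{align*}
Suppose that $I$ has $j$ elements outside $[R]$. Then $j+1$ choices of $J$ give $k=j$, and fewer than $R$ others give $k=j+1$. Since $1+Rb\omega=\omega$, it follows that $\Omega_I\le(j+1)!\,b^j\omega^{j+2}$. With $D=d-R$, there are at most $R^{j+1}D^j/[(j+1)!\,j!]$ such sets $I$. Therefore
\begin{align*}
R^{-1}\E\|F\|^2&\le\omega^4\sum_{j\ge0}(j+1)(RDb^2\omega^2)^j\\
&=\big[(1-Rb)^2-RDb^2\big]^{-2}\le(1-Lb)^{-4}.
\end{align*}
This proves Eq.~(\ref{adjugate}) and completes (i).

\subsection{Ruling out cheaper algorithms}

We need some standard facts on Schur--Weyl duality and Young diagrams \cite{fulton97,greene74,odonnell15}. The space $\mathrm{Sym}^n(\mathbb C^{R\times R})$ is a sum of inequivalent irreducible representations of $GL_R\times GL_R$, one for each partition $\alpha$ of $n$ with $\ell(\alpha)\le R$ rows. Their projectors satisfy
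\begin{equation}
\langle Z'^{\otimes n},\Pi_\alpha Z^{\otimes n}\rangle=f^\alpha s_\alpha(Z'^\dagger Z), \label{schur}
\end{equation}
where $f^\alpha$ counts standard tableaux and $s_\alpha$ is the Schur polynomial of the eigenvalues. The numbers $f^\alpha s_\alpha(\lambda)$ form the law of the Robinson--Schensted--Knuth shape of a word of $n$ independent letters drawn from $\lambda=(\lambda_1,\dots,\lambda_R)$. Here $\ell(\alpha)$ is the length of a longest strictly decreasing subsequence, and $\alpha_R\ge k$ holds exactly when the word contains $k$ disjoint subsequences $R,R-1,\dots,1$.

Consider any inverter. After a transposition and real rotations, we may assume that $M=d$ and that $X$ equals $\Sigma$ in its upper left corner. Let $K$ be a Kraus operator of the accepting branch. The matrix $H(Z)=KZ^{\otimes n}$ is polynomial in $Z$, and exactness requires
\begin{equation}
H(Z)=\beta(Z)Z^\sharp \label{prop}
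\end{equation}
for real $Z$ of rank $R$ near $X$. The factor $\beta(Z)=\tr(Z^TH(Z))/R$ is also a polynomial. We will show that Eq.~(\ref{prop}) forces $H$ to vanish at certain complex matrices. If all accepting Kraus operators annihilate a subspace, then $p_n(X)$ is at most the weight of $X^{\otimes n}$ orthogonal to that subspace.

First let $Z$ vary inside the $R\times R$ corner. Then $H(Z)\det Z=\beta(Z)\adj(Z)^T$ identically. The determinant is irreducible and has higher degree than the minors, so it divides $\beta$. Hence $H$ vanishes on all complex corner matrices of rank at most $R-2$. Their tensor powers span an invariant subspace, which by Eq.~(\ref{schur}) is the sum of the components with $\ell(\alpha)\le R-2$. Consequently
\begin{equation}
p_n(X)\le\Pr[\ell(\alpha)\ge R-1]. \label{rows}
\end{equation}

For $I\subset[R]$, let $\tau_I$ be the first time at which an infinite random word contains the letters of $I$ in decreasing order. It is a sum of independent geometric variables with means $1/\lambda_r$, $r\in I$. Cutting the word into independent blocks of length $n$ shows that $\E\tau_I\le n/\Pr[\tau_I\le n]$.

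Let $I_1$ and $I_2$ be the odd and the even letters. By monotonicity of the $\lambda_r$, each class satisfies $\E\tau_{I_k}\ge S_-/2$ and $T_k:=\sum_{r\in I_k}\lambda_r^{-2}\ge T_-/2$. A decreasing subsequence of length $R-1$ contains one class entirely, so Eq.~(\ref{rows}) gives
\begin{equation}
p_n(X)\le4n/S_-. \label{first}
\end{equation}

Next suppose that $D=d-R\ge2$, and divide the last $D$ rows into two sets of sizes $D_1,D_2\ge D/3$. For $k=1,2$, let $w_k$ have entries $\pm D_k^{-1/2}$ on the $k$th set. Let $v_k$ have entries $\pm\sigma_r^{-1}T_k^{-1/2}$ for $r\in I_k$. All other entries are zero, and $v_k^T\Sigma^{-2}v_k=1$ for every choice of signs. For
\[
Z=X+z_1w_1v_1^T+z_2w_2v_2^T
\]
with real $z_k$, the Sherman--Morrison formula on each of the two blocks gives
\[
Z^\sharp=\frac{Q_1(z_1)}{1+z_1^2}+\frac{Q_2(z_2)}{1+z_2^2},\qquad w_k^TZ^\sharp v_k=\frac{z_k}{1+z_k^2},
\]
with polynomial matrices $Q_k$. Since $w_k^THv_k$ is a polynomial, both $1+z_1^2$ and $1+z_2^2$ divide $\beta$ on this family. Thus $H$ is a polynomial multiple of $(1+z_2^2)Q_1+(1+z_1^2)Q_2$, and it vanishes at $z_1=z_2=\mathrm i$.

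Let $\Phi$ be the average of $Z^{\otimes n}$ at this point over independent uniform signs. Then $K\Phi=0$ and $\langle\Phi,X^{\otimes n}\rangle=1$, so $p_n(X)\le1-\|\Phi\|^{-2}$. With primes marking an independent choice of signs,
\[
\|\Phi\|^2=\E(1+\zeta_1+\zeta_2)^n,\qquad\zeta_k=(w_k^Tw_k')(v_k^Tv_k').
\]
The two factors of $\zeta_k$ are independent sums of random signs, with variances $1/D_k$ and $1/T_k$. Their odd moments vanish, and their even moments are at most the Gaussian ones. If $6n^2<DT_-$, then
\begin{align*}
\|\Phi\|^2&\le\prod_{k=1}^2\E e^{n\zeta_k}\le\prod_{k=1}^2\sum_{j\ge0}\frac{[(2j-1)!!]^2}{(2j)!}\Big(\frac{n^2}{D_kT_k}\Big)^j\\
&=\prod_{k=1}^2\Big(1-\frac{n^2}{D_kT_k}\Big)^{-1/2}\le\Big(1-\frac{6n^2}{DT_-}\Big)^{-1}.
\end{align*}
Hence $p_n(X)\le6n^2/(DT_-)$, an inequality that is trivial when $6n^2\ge DT_-$. Since $p_n\le\sqrt{p_n}$, it implies $p_n(X)\sqrt{DT_-}\le\sqrt6\,n$. For $D\le1$ we use $\sqrt{DT_-}\le S_-$ instead. Together with Eq.~(\ref{first}), this proves (ii).

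\subsection{Locating the threshold for square matrices}

Let $M=N=R$. To reach the constant in (iii) we construct a different inverter. All partitions below have at most $R$ rows, and $\alpha\prec\mu$ means that $\mu$ is $\alpha$ with one box added. For $\mu_R\ge1$ and invertible $\Gamma$, the dual Pieri rule states that
\begin{equation}
s_\mu(\Gamma)\tr\Gamma^{-1}=\sum_{\alpha\prec\mu}s_\alpha(\Gamma). \label{pieri}
\end{equation}
If $R+1$ rows were allowed, the sum of $f^\mu$ over $\mu\succ\alpha$ would be $(|\alpha|+1)f^\alpha$. Removing the term with $R+1$ rows by the hook length formula gives
\[
\phi(\alpha):=\frac{\sum_{\mu\succ\alpha}f^\mu}{(|\alpha|+1)f^\alpha}=1-\prod_{r=1}^R\frac{\alpha_r+R-r}{\alpha_r+R-r+1}.
\]
Suppose that $\mu_R\ge1$ and that $\alpha$ arises from $\mu$ by removing a box in row $r$. With $m=\mu_r+R-r\ge\mu_R$, the product formula shows that
\[
\phi(\alpha)=\phi(\mu)+\frac{1-\phi(\mu)}{m^2},\qquad1-\phi(\mu)\le\mu_R\,\phi(\mu).
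\]
Thus $\phi(\alpha)\le(1+1/\mu_R)\phi(\mu)$. For partitions $\mu$ of $n+1$, define
\[
g_\mu=\frac{f^\mu}{(n+1)(1+1/\mu_R)\phi(\mu)}
\]
if $\mu_R\ge1$, and $g_\mu=0$ otherwise. The last inequality and the definition of $\phi$ give $\sum_{\mu\succ\alpha}g_\mu\le f^\alpha$.

With $\Gamma=X'^TX$ we have $\langle X',X\rangle=\tr\Gamma$ and $\langle X'^\sharp,X^\sharp\rangle=\tr\Gamma^{-1}$. Equations~(\ref{schur}) and (\ref{pieri}) give
\begin{align*}
(\tr\Gamma)^n={}&\tr\Gamma^{-1}\sum_\mu g_\mu s_\mu(\Gamma)\\
&+\sum_\alpha\Big(f^\alpha-\sum_{\mu\succ\alpha}g_\mu\Big)s_\alpha(\Gamma).
\end{align*}
All coefficients are nonnegative, and each Schur polynomial is an inner product by Eq.~(\ref{schur}). This is an instance of Eq.~(\ref{gram}), and it defines an inverter with $p_n(X)=S\sum_\mu g_\mu s_\mu(\lambda)$.

Let $\mu$ be the shape of a random word of length $n+1$. Applying Eq.~(\ref{pieri}) to the partitions $\nu$ of $n+2$ gives
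\[
\E[\phi(\mu)1_{\mu_R\ge1}]\le\frac1{n+2}\sum_{\nu:\,\nu_R\ge1}f^\nu\sum_{\mu\prec\nu}s_\mu(\lambda)\le\frac S{n+1}.
\]
For every $k\ge1$, the Cauchy--Schwarz inequality now yields
\begin{equation}
p_n(X)\ge\frac k{k+1}\frac S{n+1}\,\E\frac{1_{\mu_R\ge k}}{\phi(\mu)}\ge\frac k{k+1}\Pr[\mu_R\ge k]^2. \label{square}
\end{equation}

Fix $k$, and let $n\ge(1+\eta)S$ and $\Delta=\lfloor\eta S/2k\rfloor$. Start $k$ greedy searches for $R,R-1,\dots,1$ after positions $0,2\Delta,\dots,2(k-1)\Delta$ of the word. The duration of each has mean $S$ and variance at most $\sum_r\lambda_r^{-2}\le\theta S^2$. By Kolmogorov's maximal inequality and a union bound, every search finds every letter less than $\Delta$ steps from its expected position, except with probability at most $k\theta S^2/\Delta^2$. In that event the searches use disjoint positions and all end by time $n$, so $\mu_R\ge k$. Since $S\ge1/\theta$, the exceptional probability tends to zero with $\theta$. As $k$ is arbitrary, Eq.~(\ref{square}) proves the first half of (iii).

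For the second half, let $n\le(1-\eta)S$ and $\theta\le\eta/4$. Divide the letters into residue classes modulo $k=\lceil4/\eta\rceil$. By monotonicity, each class contributes at most $(1/k+\theta)S\le\eta S/2$ to $S$. A decreasing subsequence of length $R-1$ contains the complement $I$ of some class. The waiting time $\tau_I$ has mean at least $(1-\eta/2)S$ and variance at most $\theta S^2$. Chebyshev's inequality and Eq.~(\ref{rows}) give $p_n(X)\le4k\theta/\eta^2$, which completes (iii).

\subsection{Allowing errors or complex data}

To prove (iv), assume $M=d$ and $D=d-R\ge1$. Let $X$ equal $\openone_R/\sqrt R$ in its upper left corner, so that $\ket{\psi_{X^\sharp}}=X$. Put $s=1/\max(n,R)$ and $X_w=X+\sqrt s\,we_1^T$, where $w$ has random entries $\pm D^{-1/2}$ in the last $D$ rows. After normalisation, each $X_w$ is an admissible input.

The matrix $\chi=(1+Rs)e_1e_1^T-e_2e_2^T$ has norm at most $\sqrt5$. It is orthogonal to every $X_w^\sharp$, while $\langle\chi,X\rangle=\sqrt R\,s$. Let $K_l$ be the accepting Kraus operators, and define the linear map $\Lambda\Psi=(\langle\chi,K_l\Psi\rangle)_l$, which has norm at most $\sqrt5$. The assumptions in (iv) imply
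\begin{align*}
\|\Lambda X_w^{\otimes n}\|&\le\sqrt5\,\epsilon\,(1+s)^{n/2}\le\sqrt{5e}\,\epsilon,\\
\|\Lambda X^{\otimes n}\|&\ge\sqrt R\,s/2-\sqrt5\,\epsilon.
\end{align*}
On the other hand, since $ns\le1$,
\begin{align*}
\|\E X_w^{\otimes n}-X^{\otimes n}\|^2&=\E(1+s\,w^Tw')^n-1\\
&\le e^{n^2s^2/2D}-1\le n^2s^2/D.
\end{align*}
The triangle inequality gives
\[
\sqrt R\,s/2\le6\epsilon+\sqrt5\,ns/\sqrt D.
\]
One of the two terms on the right is at least $\sqrt R\,s/4$. If it is the second, then $n\ge\sqrt{RD}/9$. If it is the first, then $\max(n,R)\ge\sqrt R/(24\epsilon)>R$. In both cases Eq.~(\ref{robust}) follows.

Finally, suppose that the Schmidt coefficients of complex matrices are to be inverted exactly, so that the target is $(X^+)^\dagger$. Work in the Schmidt bases of $X$ and replace $\sigma_1$ by a complex variable $z$. Exactness requires $\bar zH_{11}(z)=\sigma_2H_{22}(z)$ on an open set, where $H$ is polynomial in $z$. Differentiating with respect to $\bar z$ gives $H_{11}=0$. Since $H$ is proportional to the target, $H=0$. An operation that is exact on all complex matrices of rank $R\ge2$ therefore never accepts.

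\section{Conclusion}

We have shown that the state encoding the pseudoinverse of a real data matrix can be prepared from copies of the data state without any error, and that Eq.~(\ref{main}) is the optimal expected cost. For square matrices whose inverse is not dominated by one singular value, a single family of operations reaches the optimal threshold $\|X\|^2\|X^{-1}\|^2$ without knowing it. When the output is used for prediction, the inversion contributes no bias, although the statistical error of the final measurement remains.

The approximate method of SSP and the exact method given here lie on two sides of a necessary trade-off. By Eq.~(\ref{robust}), the copy number must be polynomial either in the inverse accuracy or in the dimension. For fixed rank, $\kappa\le2$ and $\epsilon\le d^{-1/2}$, approximation saves no more than a constant factor over exact inversion.

It remains open whether the operation of Steps C and D has efficient circuits, and whether rectangular matrices also have a sharp threshold. The two obstructions behind Eq.~(\ref{lower}) suggest the location $\|X^+\|^2+\sqrt{d-R}\,\|(X^TX)^+\|$ for matrices of full rank, but we have proved this only in the square case.

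\end{document}
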